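# Rao distances between elliptical densities with unequal means

Claude

*Autonomous unpublished manuscript*

**Abstract**

For weighted Fisher metrics, Micchelli and Noakes reduced the distance between two elliptical densities with a common mean to a distance in a plane. We treat unequal means in dimension $n\ge2$. Once the invariants of the equal mean problem are fixed, the distance is shown to be monotone in a scalar Mahalanobis profile. For $k\le n-2$, the distance equals a distance in an explicit manifold of dimension $k(k+3)/2+2$ if the mean difference involves at most $k$ eigenspaces of the relative scatter matrix. Otherwise it is approximated by such a distance, with a relative error that decreases geometrically in $k$ at a rate depending only on the condition number of that matrix. For the contribution of the means to the squared distance, this rate is optimal among rank $k$ reductions that serve all metrics of the class at once. For power weights, including the Fisher metric, we also obtain error bounds that are uniform over all pairs of densities.

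*AMS subject classifications:* 62B11; 53C22; 46B70; 41A20

*Keywords:* Fisher information; Riemannian distances; Elliptical densities; $K$-functional

## 1. Introduction

Rao [16] proposed to compare two probability densities by their Riemannian distance in the Fisher information metric. Finding this distance means solving a boundary value problem, which for elliptical densities on $R^n$ is posed in a manifold of dimension $n(n+3)/2$. The case of a common mean was solved for normal densities in [3] and for elliptical densities in [7]. Micchelli and Noakes [12] allowed weighted Fisher information, so that the metric involves three functions of the determinant. Their Theorem 1 reduces the distance between densities with a common mean to a distance in a plane, which they then study by quadrature.

Work on unequal means has concentrated on the unweighted metric. For normal densities the geodesics are known in terms of initial data (see [11] and its references), and there are formulas for special pairs [15]. For elliptical densities there are lower bounds [8], upper bounds [9] and approximation schemes [13]. Closest to the present paper is the theorem of Nielsen and Okamura [14]: the Fisher distance depends only on the eigenvalues of the relative scatter matrix and on the lengths of the components of the mean difference in its eigenspaces. That is a statement of invariance. It leaves $2n$ variables in general and does not say how the distance varies with them.

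We extend the reduction of [12] to unequal means, for all the metrics considered there. The main step, Theorem 1, is a comparison principle for distances. It leads to Theorem 2, which contains the planar reduction as the case $k=0$ and gives a two-sided estimate for every pair, with constants independent of $n$ and of the weights. Theorem 3 shows that the rate cannot be improved in this generality. Section 5 treats power weights. We do not obtain a closed formula for a general pair.

We now fix notation. Throughout $n\ge2$, $P_n$ is the set of real positive definite $n\times n$ matrices, and inequalities between symmetric matrices refer to the positive semidefinite order. A point of $M:=R^n\times P_n$ is written $(\mu,\Sigma)$, where $\Sigma$ is the inverse of the matrix $\Lambda$ of [12]. Put $s:=\log\det\Sigma$ and $|\dot\Sigma|^2:=\operatorname{Tr}((\Sigma^{-1}\dot\Sigma)^2)$. By [12, Theorem 2], the weighted Fisher metric of an elliptical family has the form

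$$a(s)\,\dot\mu^T\Sigma^{-1}\dot\mu+b(s)\,\dot s^2+c(s)\,|\dot\Sigma|^2. \tag{1}$$

We call a triple $(a,b,c)$ of smooth functions on $R$ *acceptable* if $a$, $c$ and $\beta:=b+c/n$ are positive, and we consider (1) for all such triples. Curves are defined on $[0,1]$ and are absolutely continuous with square integrable derivative. A squared distance is the infimum of the energies of the curves joining the two points, whether or not the metric is complete.

## 2. Riemannian metrics

Let $X=((\mu_0,\Sigma_0),(\mu_1,\Sigma_1))$ be a pair of points of $M$. Put $m:=\mu_1-\mu_0$ and $s_i:=\log\det\Sigma_i$. Let $e^{\lambda_1},\dots,e^{\lambda_n}$ be the eigenvalues of the relative scatter matrix $\Sigma_1\Sigma_0^{-1}$, and let $\bar\lambda$ be the average of the $\lambda_j$.

With the metric $|\dot\Sigma|^2$ the manifold $P_n$ is complete, and $\Sigma_0,\Sigma_1$ are joined by a unique geodesic $\Gamma$. Its length is $\Delta(\Sigma_0,\Sigma_1):=(\sum\lambda_j^2)^{1/2}$, and $\log\det\Gamma(t)$ is affine in $t$. Define $\sigma\ge0$ by

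$$\sigma^2:=\sum_j(\lambda_j-\bar\lambda)^2=\Delta(\Sigma_0,\Sigma_1)^2-(s_1-s_0)^2/n .$$

**Definition 1.** The *type* of $X$ is $(s_0,s_1,\sigma)$. Its *rank* is the dimension of the span of the vectors $(\Sigma_1\Sigma_0^{-1})^jm$, $j\ge0$. Its *condition number* is $\max_{i,j}e^{\lambda_i-\lambda_j}$. Its *profile* is

$$K_X(t):=m^T\bar\Sigma_t^{-1}m,\qquad \bar\Sigma_t:=(1-t)\Sigma_0+t\Sigma_1,\quad t\in[0,1].$$

We write $d(X)$ for the distance in (1) between the two points, and $d_0(X)$ for this distance when $\mu_1$ is replaced by $\mu_0$. The *excess* is $E(X):=d(X)^2-d_0(X)^2$.

We first separate the weights from the means. Call a curve $\Sigma$ in $P_n$ *balanced* if $\log\det\Sigma(t)$ is affine in $t$. For a continuous function $\omega:[0,1]\to(0,\infty)$ put

$$L(\Sigma):=\int_0^1|\dot\Sigma|^2dt+m^T\Big(\int_0^1\omega\Sigma\,dt\Big)^{-1}m,$$

$$J_\omega(X)=J_\omega(\Sigma_0,\Sigma_1,m):=\inf L(\Sigma)-\Delta(\Sigma_0,\Sigma_1)^2,$$

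where the infimum is over balanced curves from $\Sigma_0$ to $\Sigma_1$. The first term of $L$ is at least $\Delta(\Sigma_0,\Sigma_1)^2$. Hence $J_\omega\ge0$, with equality if $m=0$, and

$$J_\omega(\Sigma_0,\Sigma_1,\sqrt\rho\,m)\le\rho J_\omega(\Sigma_0,\Sigma_1,m),\qquad\rho\ge1. \tag{2}$$

Congruences preserve balanced curves, so

$$J_\omega(T\Sigma_0T^T,T\Sigma_1T^T,Tm)=J_\omega(\Sigma_0,\Sigma_1,m),\qquad T\in GL(n). \tag{3}$$

With a real curve $s$ from $s_0$ to $s_1$ we associate

$$\Theta:=\int_0^1\frac{dt}{c(s(t))},\qquad \tau(t):=\frac1\Theta\int_0^t\frac{dt'}{c(s(t'))},\qquad f:=\frac{s-(1-\tau)s_0-\tau s_1}{n}.$$

Define $\omega$ by $\omega(\tau(t)):=e^{f(t)}c(s(t))/a(s(t))$. Both $\Theta$ and $\omega$ depend only on the curve $s$ and the triple.

**Lemma 1.** *For every acceptable triple and every pair,*

$$d(X)^2=\inf_s\Big\{\int_0^1\beta(s)\dot s^2dt+\frac{\sigma^2+J_\omega(X)}{\Theta}\Big\}. \tag{4}$$

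**Proof.** Fix the curve $\Sigma$. By the Cauchy–Schwarz inequality, the least value of $\int a\,\dot\mu^T\Sigma^{-1}\dot\mu\,dt$ is $m^TQ^{-1}m$, where $Q:=\int a^{-1}\Sigma\,dt$. It is attained for $\dot\mu=a^{-1}\Sigma Q^{-1}m$.

The curves $\Sigma$ with a prescribed $\log\det\Sigma=s$ are exactly those of the form $e^{f(t)}\hat\Sigma(\tau(t))$, with $\hat\Sigma$ balanced from $\Sigma_0$ to $\Sigma_1$. Splitting $\Sigma^{-1}\dot\Sigma$ into its scalar and traceless parts gives

$$|\dot\Sigma|^2=\dot s^2/n+\dot\tau^2\big(|\hat\Sigma'|^2-(s_1-s_0)^2/n\big).$$

We have $c\dot\tau=1/\Theta$ and $Q=\Theta\int\omega\hat\Sigma\,d\tau$. So the energy, minimised over $\mu$, is

$$\int_0^1\beta\dot s^2dt+\Theta^{-1}\big(L(\hat\Sigma)-(s_1-s_0)^2/n\big).$$

Take the infimum over $\hat\Sigma$ and then over $s$. □

In particular, $E\ge0$ and $d_0$ depends only on the type.

## 3. Comparison of distances

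**Theorem 1.** *Let $X,X'$ be pairs in $M$ of the same type, and let $\rho\ge1$.*

(i) *If $K_{X'}\le\rho K_X$ on $[0,1]$, then $E(X')\le\rho E(X)$ for every acceptable triple. For constant triples this holds even if the types differ.*

(ii) *Conversely, if $s_0\ne s_1$ and $E(X')\le\rho E(X)$ for every acceptable triple, then $K_{X'}\le\rho K_X$ on $[0,1]$.*

Thus, among pairs of one type, $K_{X'}\le K_X$ implies $d(X')\le d(X)$, although the relative scatter matrices may have different eigenvalues.

We prepare the proof with three lemmas. For a $C^2$ curve in $P_n$ put $A(\Sigma):=\ddot\Sigma-\dot\Sigma\Sigma^{-1}\dot\Sigma$. Then $A(\Gamma)=0$, and for a real $C^2$ function $g$,

$$A(e^g\Sigma)=e^g\big(A(\Sigma)+\ddot g\,\Sigma\big). \tag{5}$$

The first lemma is a maximum principle of a kind familiar in the interpolation of norms; compare [10].

**Lemma 2.** *If $\Sigma$ is a $C^2$ curve from $\Sigma_0$ to $\Sigma_1$ with $A(\Sigma)\le0$, then $\Sigma\ge\Gamma$ on $[0,1]$. Consequently $\dot\Sigma(1)\le\dot\Gamma(1)$.*

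**Proof.** By (5) with $g=\varepsilon t(1-t)$ and $\varepsilon\downarrow0$, we may assume that $A(\Sigma)$ is negative definite. Let $\theta$ be the least number with $\theta\Sigma\ge\Gamma$ on $[0,1]$, and suppose that $\theta>1$. Put $S:=\theta\Sigma$ and $H:=S-\Gamma\ge0$. Since $H$ is positive definite at both ends, there are $t_0\in(0,1)$ and $v\ne0$ with $H(t_0)v=0$. At $t_0$, with $u:=S^{-1}\dot Sv$, we have

$$\begin{aligned}v^T\ddot Hv&<v^T\dot SS^{-1}\dot Sv-v^T\dot\Gamma\Gamma^{-1}\dot\Gamma v\\&\le(2u^T\dot Sv-u^TSu)-(2u^T\dot\Gamma v-u^T\Gamma u)=2u^T\dot Hv-u^THu .\end{aligned}$$

Let $w(t):=v-\frac12(t-t_0)u$. The function $w^THw$ is nonnegative and vanishes at $t_0$. Its second derivative there is

$$v^T\ddot Hv-2u^T\dot Hv+\tfrac12u^THu<-\tfrac12u^THu\le0,$$

which is impossible. So $\Sigma\ge\Gamma$. The last assertion follows because $\Sigma(1)=\Gamma(1)$. □

**Lemma 3.** *If $\Sigma_i\le\Sigma_i'$ for $i=0,1$, then $J_\omega(\Sigma_0',\Sigma_1',m)\le J_\omega(\Sigma_0,\Sigma_1,m)$.*

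**Proof.** Since $\omega$ is arbitrary and time can be reversed, it suffices to show that $\phi(\varepsilon):=J_\omega(\Sigma_0,\Sigma_1+\varepsilon N,m)$ is nonincreasing on $[0,1]$ when $N\ge0$.

Curves of bounded energy starting at $\Sigma_0$ are equicontinuous and lie in a compact subset of $P_n$. Under uniform convergence the first term of $L$ is lower semicontinuous, the second is continuous, and balance is preserved. So $L$ has a minimiser $\Sigma$. Put

$$p:=\Big(\int_0^1\omega\Sigma\,dt\Big)^{-1}m,\qquad B:=\dot\Sigma\Sigma^{-1}.$$

For a smooth family of matrix functions $G_\varepsilon(t)=I+\varepsilon Y(t)+O(\varepsilon^2)$, differentiation gives

$$\frac{d}{d\varepsilon}L(G_\varepsilon\Sigma G_\varepsilon^T)\Big|_{\varepsilon=0}=4\int_0^1\operatorname{Tr}(B\dot Y)\,dt-2\int_0^1\omega\operatorname{Tr}(\Sigma pp^TY)\,dt. \tag{6}$$

This vanishes if $Y$ is traceless and zero at both ends, because $G_\varepsilon=e^{\varepsilon Y}$ then preserves the constraints. Moreover $\operatorname{Tr}B$ is constant. Hence, in the sense of distributions,

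$$\dot B=-\tfrac12\omega\Sigma pp^T+\ell I,\qquad \ell:=\frac{\omega\,p^T\Sigma p}{2n}. \tag{7}$$

The right side is continuous, so $\Sigma$ is $C^2$. Let $g$ solve $\ddot g=-\ell$ with $g(0)=g(1)=0$, so that $\dot g(1)=-\int_0^1t\ell\,dt$. Put $\tilde\Sigma:=e^g\Sigma$. Since $A(\Sigma)=\dot B\Sigma$, equations (5) and (7) give

$$A(\tilde\Sigma)=-\tfrac12e^g\omega\,\Sigma pp^T\Sigma\le0 .$$

By Lemma 2, $\dot{\tilde\Sigma}(1)\le\dot\Gamma(1)$.

Now take $G_\varepsilon(t):=(I+\varepsilon N\Sigma_1^{-1})^{t/2}$. The curve $G_\varepsilon\Sigma G_\varepsilon^T$ is balanced and joins $\Sigma_0$ to $\Sigma_1+\varepsilon N$. Here $Y=\frac t2N\Sigma_1^{-1}$. After an integration by parts using (7), the derivative (6) becomes

$$4\operatorname{Tr}(B(1)Y(1))-4\int_0^1\ell\operatorname{Tr}Y\,dt=2\operatorname{Tr}\big(\Sigma_1^{-1}\dot{\tilde\Sigma}(1)\Sigma_1^{-1}N\big).$$

By the first variation formula, the derivative of $\Delta(\Sigma_0,\Sigma_1+\varepsilon N)^2$ at $0$ is the same expression with $\Gamma$ in place of $\tilde\Sigma$. Therefore

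$$\limsup_{\varepsilon\downarrow0}\frac{\phi(\varepsilon)-\phi(0)}\varepsilon\le2\operatorname{Tr}\big(\Sigma_1^{-1}(\dot{\tilde\Sigma}(1)-\dot\Gamma(1))\Sigma_1^{-1}N\big)\le0 .$$

The same argument applies at every point of $[0,1)$.

Finally, the minimisers for $\varepsilon\in[0,1]$ have uniformly bounded energy and lie in one compact set. Moving the end point of one of them from $\Sigma_1+\varepsilon N$ to $\Sigma_1+\varepsilon'N$ by the deformation above changes $L$ by $O(|\varepsilon-\varepsilon'|)$, uniformly. So $\phi$ is Lipschitz with nonpositive upper right derivative, and is nonincreasing. □

Next we use a theorem of Ameur [1]; see also [2, Theorem 2.1]. For two Hilbert norms on a finite dimensional space, the quadratic $K$-functional of $x$ is

$$\inf\{\|x_0\|_0^2+\theta\|x_1\|_1^2:\ x=x_0+x_1\},\qquad\theta>0.$$

The theorem says that if the $K$-functional of $x'$ in a second such couple is everywhere at most that of $x$, then some linear map sends $x$ to $x'$ and is a contraction for both norms.

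For $\|x\|_i^2=x^*\Sigma_i^{-1}x$, the $K$-functional of $m$ is $m^T(\Sigma_0+\theta^{-1}\Sigma_1)^{-1}m$. Taking the real part of the map, we conclude that $K_{X'}\le K_X$ implies the existence of a real matrix $T$ with

$$Tm=m',\qquad T\Sigma_iT^T\le\Sigma_i',\quad i=0,1. \tag{8}$$

**Lemma 4.** *If $\rho\ge1$ and $K_{X'}\le\rho K_X$, then $J_\omega(X')\le\rho J_\omega(X)$ for every $\omega$.*

**Proof.** By (2) we may assume that $\rho=1$. We may also assume that $m'\neq0$, and then $m\ne0$. Choose $T$ as in (8) and an invertible $U$ with $Um=m'$. For small $\varepsilon>0$ the matrix $T_\varepsilon:=(1-\varepsilon)T+\varepsilon U$ is invertible and sends $m$ to $m'$. It satisfies $T_\varepsilon\Sigma_iT_\varepsilon^T\le\theta_\varepsilon\Sigma_i'$ for some $\theta_\varepsilon\ge1$ tending to $1$. Using (3), (2), Lemma 3 and (3) in turn,

$$\begin{aligned}J_\omega(X')&=J_\omega(\theta_\varepsilon\Sigma_0',\theta_\varepsilon\Sigma_1',\sqrt{\theta_\varepsilon}\,m')\le\theta_\varepsilon J_\omega(\theta_\varepsilon\Sigma_0',\theta_\varepsilon\Sigma_1',m')\\&\le\theta_\varepsilon J_\omega(T_\varepsilon\Sigma_0T_\varepsilon^T,T_\varepsilon\Sigma_1T_\varepsilon^T,T_\varepsilon m)=\theta_\varepsilon J_\omega(X).\end{aligned}$$

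Let $\varepsilon\downarrow0$. □

**Proof of Theorem 1.** (i) Put $F(s):=\int\beta\dot s^2dt+\sigma^2/\Theta-d_0(X)^2$. By (4), $F$ is nonnegative, it is the same for $X$ and $X'$, and

$$E(X)=\inf_s\{F(s)+J_\omega(X)/\Theta\}.$$

Lemma 4 now gives the assertion.

For a constant triple we have $\Theta=1/c$ and $\tau(t)=t$, so (4) gives

$$d_0(X)^2=\beta(s_1-s_0)^2+c\sigma^2,\qquad E(X)=\inf_f\Big\{\beta n^2\int_0^1\dot f^2dt+cJ_{(c/a)e^f}(X)\Big\}, \tag{9}$$

where $f(0)=f(1)=0$. In the second formula $X$ enters only through $J$, so Lemma 4 applies regardless of type.

(ii) Take $b=0$, $c=1$ and $a=\varepsilon/w$, with $w$ smooth and positive. Then $d_0(X)=\Delta(\Sigma_0,\Sigma_1)$, and minimising over $\mu$ gives

$$d(X)^2=\inf_\Sigma\Big\{\int_0^1|\dot\Sigma|^2dt+\varepsilon\,m^T\Big(\int_0^1w(\log\det\Sigma)\,\Sigma\,dt\Big)^{-1}m\Big\}.$$

Comparison with $\Gamma$ shows that curves within $\varepsilon^2$ of this infimum satisfy $\int|\dot\Sigma|^2dt\le d_0(X)^2+O(\varepsilon)$. By compactness and the uniqueness of $\Gamma$, they converge uniformly to $\Gamma$ as $\varepsilon\downarrow0$. Hence

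$$\lim_{\varepsilon\downarrow0}\frac{E(X)}\varepsilon=m^T\Big(\int_0^1w\big((1-t)s_0+ts_1\big)\Gamma(t)\,dt\Big)^{-1}m,$$

and likewise for $X'$. Fix $t_0\in[0,1]$. Since $s_0\ne s_1$, we can let the measure $w((1-t)s_0+ts_1)\,dt$ converge weakly to the measure with mass $1-t_0$ at $0$ and mass $t_0$ at $1$. This gives $K_{X'}(t_0)\le\rho K_X(t_0)$. □

## 4. Computing distances

**Definition 2.** For $0\le k\le n-1$, let $N_k:=R^k\times P_k\times R^2$, with points $(\nu,S,s,y)$ and metric

$$a(s)\,\dot\nu^TS^{-1}\dot\nu+b(s)\,\dot s^2+c(s)\Big(|\dot S|^2+\frac{(\dot s-\dot u)^2}{n-k}+\dot y^2\Big),\qquad u:=\log\det S. \tag{10}$$

Given a pair $X$ and a $k\times n$ matrix $W$ of rank $k$, put $S_i:=W\Sigma_iW^T$ and $u_i:=\log\det S_i$. Define $y_W\ge0$ by

$$y_W^2:=\Delta(\Sigma_0,\Sigma_1)^2-\Delta(S_0,S_1)^2-\frac{(s_1-s_0-u_1+u_0)^2}{n-k}. \tag{11}$$

We write $d_W$ for the distance in $N_k$ from $(0,S_0,s_0,0)$ to $(Wm,S_1,s_1,y_W)$, and we put

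$$K_W(t):=(Wm)^T(W\bar\Sigma_tW^T)^{-1}Wm.$$

Lemma 5 below shows that the right side of (11) is nonnegative. The manifold $N_k$ has dimension $k(k+3)/2+2$, and $n$ enters (10) only as a number. For $k=0$ the terms in $\nu,S,u$ are absent, $y_W=\sigma$, and the metric is $\beta\dot s^2+c\dot y^2$. The substitution $dz=\sqrt{\beta/c}\,ds$ puts this in the conformal form used in [12].

The rate of approximation is expressed through Zolotarev numbers. For $0<\eta<1$, let $Z_k(\eta)$ be the infimum of $\sup_{[\eta,1]}|r|/\inf_{[-1,-\eta]}|r|$ over rational functions $r$ with numerator and denominator of degree at most $k$. Let $\gamma(\eta):=\frac\pi2\mathbf K(\sqrt{1-\eta^2})/\mathbf K(\eta)$, where $\mathbf K$ is the complete elliptic integral of the first kind. We use the following facts from [6, Section 3]. The infimum is attained by a function with real coefficients, and

$$e^{-\pi^2k/\gamma(\eta)}\le Z_k(\eta)\le4e^{-\pi^2k/\gamma(\eta)},\qquad \gamma(\eta)=2\gamma\Big(\frac{2\sqrt\eta}{1+\eta}\Big),\qquad\gamma(\eta)\le\log\frac4\eta. \tag{12}$$

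For $\kappa>1$ put

$$q=q(\kappa):=e^{-\pi^2/\gamma(\kappa^{-1/2})}\le\exp\Big(-\frac{2\pi^2}{\log(16\kappa)}\Big).$$

**Theorem 2.** *Let $X$ be a pair in $M$ and let $0\le k\le n-2$. The following hold for all acceptable triples, and the matrices $W$ in* (ii) *and* (iii) *do not depend on the triple.*

(i) *For every $W$ of rank $k$ we have $d_0(X)\le d_W\le d(X)$. If $\rho\ge1$ and $K_X\le\rho K_W$, then $E(X)\le\rho\,(d_W^2-d_0(X)^2)$.*

(ii) *If $X$ has rank at most $k$, then $d(X)=d_W$ for some $W$ of rank $k$.*

(iii) *If $k\ge1$ and $X$ has condition number at most $\kappa$, where $\kappa>1$, then for some $W$ of rank $k$,*

$$(1-16q^k)\,E(X)\le d_W^2-d_0(X)^2\le E(X). \tag{13}$$

*In particular, $(1-16q^k)\,d(X)^2\le d_W^2\le d(X)^2$.*

Part (ii) with $k=0$ is the reduction of [12, Theorem 1]. To illustrate (iii), let $\kappa=100$ and $k=4$. For every $n\ge6$, all means and all weights, a distance in a manifold of dimension 16 determines $d(X)^2$ with relative error less than $4\cdot10^{-4}$.

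The proof needs one more lemma. Call $X$ a *$k$-block pair* if $\mu_0=0$, $\mu_1\in R^k\times\{0\}$ and $\Sigma_i=\operatorname{diag}(S_i,C_i)$ with $S_i\in P_k$.

**Lemma 5.** *Let $0\le k\le n-1$.*

(i) *The right side of (11) is nonnegative.*

(ii) *If $X$ is a $k$-block pair and $W=(I\ \ 0)$, then $d(X)=d_W$.*

(iii) *If $k\le n-2$, then for any $X$ and $W$ there is a $k$-block pair $X_W$ of the same type as $X$, with profile $K_W$, such that $d(X_W)=d_W$ for all acceptable triples.*

**Proof.** Any curve in $P_n$ can be written as

$$\Sigma=\begin{pmatrix}I&0\\U&I\end{pmatrix}\begin{pmatrix}S&0\\0&C\end{pmatrix}\begin{pmatrix}I&U^T\\0&I\end{pmatrix},\qquad S\in P_k.$$

Write $C=e^{(s-u)/(n-k)}\hat C$, so that $\det\hat C=1$. Then

$$|\dot\Sigma|^2=|\dot S|^2+|\dot C|^2+2\operatorname{Tr}(C^{-1}\dot US\dot U^T)\ge|\dot S|^2+\frac{(\dot s-\dot u)^2}{n-k}+|\dot{\hat C}|^2. \tag{14}$$

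(i) After a change of coordinates of determinant one we may assume that $W=(I\ \ 0)$. Integrate (14) along $\Gamma$.

(ii) Given a curve $(\mu,\Sigma)$ joining the two points, let $\nu$ consist of the first $k$ coordinates of $\mu$, and put $y(t):=\Delta(\hat C(0),\hat C(t))$. Then $\dot\nu^TS^{-1}\dot\nu\le\dot\mu^T\Sigma^{-1}\dot\mu$, $|\dot y|\le|\dot{\hat C}|$ and $y(1)=y_W$. By (14), the curve $(\nu,S,s,y)$ has no more energy than $(\mu,\Sigma)$. So $d_W\le d(X)$.

Conversely, let $\Omega:R\to P_{n-k}$ be the unit speed geodesic with $\Omega(0)=\hat C_0$ and $\Omega(y_W)=\hat C_1$, or the constant $\hat C_0$ if $y_W=0$. A curve in $N_k$ lifts to

$$\mu=(\nu,0),\qquad\Sigma=\operatorname{diag}\big(S,e^{(s-u)/(n-k)}\Omega(y)\big)$$

without increase of energy. So $d(X)\le d_W$.

(iii) Since $n-k\ge2$, there are $C_0,C_1\in P_{n-k}$ with $\log\det C_i=s_i-u_i$ and $\Delta(\hat C_0,\hat C_1)=y_W$. Let $X_W$ have means $0$ and $(Wm,0)$ and matrices $\operatorname{diag}(W\Sigma_iW^T,C_i)$. It has the type of $X$ by (11), its profile is $K_W$, and (ii) applies. □

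The estimate of $K_X-K_W$ below is the standard one for rational Krylov spaces; see [4,5]. Theorem 1 converts it into an estimate of distances.

**Proof of Theorem 2.** Let $V$ be the row space of $W$. Then

$$K_W(t)=\max_{v\in V}\,(2v^Tm-v^T\bar\Sigma_tv)=K_X(t)-\min_{v\in V}\,(v-\bar\Sigma_t^{-1}m)^T\bar\Sigma_t(v-\bar\Sigma_t^{-1}m). \tag{15}$$

So $K_W\le K_X$, and (i) follows from Lemma 5(iii) and Theorem 1(i).

It remains to choose $V$. Replacing $(\Sigma_i,m,W)$ by $(T\Sigma_iT^T,Tm,WT^{-1})$ changes neither $K_X$ nor $K_W$. In comparing these functions we may therefore assume that $\Sigma_0=I$ and $\Sigma_1=D:=\operatorname{diag}(e^{\lambda_j})$.

For (ii), let $V$ contain all the vectors $D^jm$. It then contains every $\bar\Sigma_t^{-1}m$, and $K_W=K_X$.

For (iii), let the eigenvalues of $D$ lie in $[x_0,\kappa x_0]$, and define $\eta\in(0,1)$ by $(1+\eta)^2=4\kappa\eta$. Comparison of cross ratios gives a real Möbius transformation taking $[x_0,\kappa x_0]$ to $[\eta,1]$ and $[-\infty,0]$ to $[-1,-\eta]$. By (12), $\gamma(\eta)=2\gamma(\kappa^{-1/2})$. So there is a real rational function $r=P/Q$, with $\deg P,\deg Q\le k$ and $Q$ nonzero on $[x_0,\kappa x_0]$, such that

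$$|r(x)/r(z)|\le4q^{k/2},\qquad x\in[x_0,\kappa x_0],\quad z\le0.$$

Let $V$ be a $k$-dimensional space containing $D^jQ(D)^{-1}m$ for $0\le j<k$.

Take $t\in(0,1]$ such that $z:=1-1/t$ is not a zero of $Q$. Then $\bar\Sigma_t=t(D-zI)$. The polynomial $Q(x)-P(x)/r(z)$ has degree at most $k$ and vanishes at $z$. Hence

$$v:=\bar\Sigma_t^{-1}\big(I-r(D)/r(z)\big)m$$

belongs to $V$. By (15),

$$K_X(t)-K_W(t)\le m^T\bar\Sigma_t^{-1}r(D)^2m/r(z)^2\le16q^kK_X(t).$$

By continuity this holds on all of $[0,1]$, and (13) follows from (i). □

The pair $X_W$ has rank at most $k$. The next result shows that no other choice of a pair of rank at most $k$ improves the rate in (13). The extremal role of the arcsine measure in such questions is known from [4].

**Theorem 3.** *Let $\kappa>1$ and $k\ge1$. For all sufficiently large $n$ there is a pair $X$, of condition number at most $\kappa$, with the following property. If $X'$ has the same type and rank at most $k$, and if $\rho\ge1$ satisfies*

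$$\rho^{-1}E(X)\le E(X')\le\rho E(X)$$

*for every acceptable triple, then $\rho\ge1+2q^k$.*

**Proof.** Let $\Sigma_0=I$ and $m=n^{-1/2}(1,\dots,1)^T$. Let $\Sigma_1$ be diagonal, with the $n$ Chebyshev nodes of $[1,\kappa]$ as entries. Then $s_0\neq s_1$. As $n\to\infty$, $K_X$ converges uniformly to

$$K_*(t):=\frac1\pi\int_1^\kappa\frac{dx}{(1-t+tx)\sqrt{(x-1)(\kappa-x)}}=\frac1{\sqrt{1+t(\kappa-1)}} .$$

By Theorem 1(ii), $g:=K_{X'}/K_*$ lies between $(\rho\rho_n)^{-1}$ and $\rho\rho_n$, where $\rho_n\ge1$ is independent of $X'$ and tends to $1$.

Simultaneous diagonalisation writes $K_{X'}$ as a sum of at most $k$ terms $w_j/(1-t+tx_j)$. Put $z:=\sqrt{(1+t(\kappa-1))/\kappa}$, which ranges over $[\kappa^{-1/2},1]$. Then $g$ is an odd rational function of $z$, with numerator and denominator of degree at most $2k$. The function $r:=(1-g)/(1+g)$ satisfies $r(-z)=1/r(z)$. By (12),

$$q^{2k}\le Z_{2k}(\kappa^{-1/2})\le\Big(\frac{\rho\rho_n-1}{\rho\rho_n+1}\Big)^2 .$$

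Hence $\rho\rho_n\ge(1+q^k)/(1-q^k)>1+2q^k$, which gives the result for large $n$. □

## 5. Power weights

For the families of [12, Corollary 1], where the information is weighted by the power $\delta>0$ of the density, the triple has the form

$$(a,b,c)=e^{-\alpha s}(a_0,b_0,c_0),\qquad\alpha=(\delta-1)/2. \tag{16}$$

Constant triples, the case $\alpha=0$, include the Fisher metric of every elliptical location–scatter family with finite, nondegenerate information. For the triples (16) we can remove the condition number from the error bound.

**Theorem 4.** *Let the acceptable triple be (16) with $\alpha\neq0$, and put*

$$\beta_0:=b_0+\frac{c_0}n,\qquad R(s):=\frac{2\sqrt{\beta_0}}{|\alpha|}e^{-\alpha s/2},\qquad\sigma_*:=\frac{2\pi}{|\alpha|}\sqrt{\frac{\beta_0}{c_0}} .$$

*If $\sigma\ge\sigma_*$, then $d(X)=R(s_0)+R(s_1)$, whatever the means. For every pair $X$ and every $1\le k\le n-2$, there is a $W$ of rank $k$ for which (13) holds with $q=q(e^{\sqrt2\sigma_*})$.*

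**Proof.** With $\vartheta:=\pi y/\sigma_*$, the metric of $N_0$ is $\dot R^2+R^2\dot\vartheta^2$ on $\{R>0,\ \vartheta\text{ real}\}$. In this metric, points whose angles differ by at least $\pi$ are at distance equal to the sum of their radii [12, Corollary 3]. So $d(X)\ge d_0(X)=R(s_0)+R(s_1)$ if $\sigma\ge\sigma_*$.

For the reverse inequality, rescale both matrices until their log determinant is $s$, where $\alpha s$ is large. These two curves have total length $R(s_0)+R(s_1)-2R(s)$. Let $\Sigma_*$ have eigenvalue $1$ on a line containing $m$ and eigenvalue $e^{s/(n-1)}$ on its orthogonal complement. Keeping the determinant fixed, move the first matrix to $\Sigma_*$, translate the mean by $m$, and then move $\Sigma_*$ to the second matrix. These three steps have total length $O((1+|s|)e^{-\alpha s/2})$. Letting $\alpha s\to\infty$ proves the first assertion.

If $\sigma\ge\sigma_*$, all three terms of (13) therefore vanish, by Theorem 2(i). If $\sigma<\sigma_*$, then $\max(\lambda_i-\lambda_j)\le\sqrt2\sigma<\sqrt2\sigma_*$, and Theorem 2(iii) applies. □

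For normal densities, computing the second moment of the score under covariance $\Sigma/\delta$ gives $b_0/c_0=2\alpha^2$. Hence $\sigma_*=2\pi(2+1/(n\alpha^2))^{1/2}$, and for fixed $\delta\ne1$ the rate in Theorem 4 is also uniform in $n$.

**Theorem 5.** *Let the acceptable triple be constant, and let $k\ge1$ and $n\ge4k$. For every pair $X$ there is a $W$ of rank $2k$ with*

$$d_W\le d(X)\le(1+8/k)\,d_W .$$

**Proof.** Order the indices so that $|\lambda_j-\bar\lambda|$ is nonincreasing. For $j>k$ this quantity is at most $\sigma/\sqrt k$. So the indices can be divided into at most $2k$ classes, the first $k$ being singletons, such that $\lambda_j$ varies by at most $h:=2\sigma k^{-3/2}$ within each class.

In coordinates where $\Sigma_0=I$ and $\Sigma_1=D$, let $m_l$ be the nonzero components of $m$ on these classes. Choose $W$ so that its row space contains them. Within a class, the diagonal entries of $\bar\Sigma_t$ differ by a factor of at most $e^h$. By (15),

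$$K_W(t)\ge\sum_l\frac{(m_l^Tm_l)^2}{m_l^T\bar\Sigma_tm_l}\ge e^{-h}K_X(t).$$

Let $X^+$ be the block pair $X_W$ with its mean difference multiplied by $e^{h/2}$. By Theorem 1, $d(X)\le d(X^+)$. The matrix

$$T:=\operatorname{diag}\big(e^{-h/2}I_{2k},\ e^{hk/(n-2k)}I_{n-2k}\big)$$

has determinant one, so $(\mu,\Sigma)\mapsto(T\mu,T\Sigma T^T)$ is an isometry. It carries each point of $X^+$ to a point with the same mean and determinant as the corresponding point of $X_W$. By (9), the distance between these corresponding points is

$$\sqrt c\,\Big(2kh^2+\frac{4k^2h^2}{n-2k}\Big)^{1/2}\le2h\sqrt{ck}.$$

The triangle inequality gives $d(X)\le d_W+4h\sqrt{ck}=d_W+8\sqrt c\,\sigma/k$. Finally, $\sqrt c\,\sigma\le d_0(X)\le d_W\le d(X)$. □

Theorem 1 also yields bounds in closed form. For a constant acceptable triple put $c_1:=c(c+nb)/(c+(n-1)b)>0$. For $x_0,x_1>0$ define

$$\Phi(x_0,x_1):=4c_1\operatorname{arcosh}^2\Big(\frac{x_0+x_1}{2\sqrt{x_0x_1}}+\frac{a\sqrt{x_0x_1}}{8c_1}\Big)-c_1\log^2\frac{x_0}{x_1}.$$

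**Corollary 1.** *Let the acceptable triple be constant, and let $v^Tm\ne0$. Then*

$$\Phi\Big(\frac{(v^Tm)^2}{v^T\Sigma_0v},\frac{(v^Tm)^2}{v^T\Sigma_1v}\Big)\le d(X)^2-b\Big(\sum_j\lambda_j\Big)^2-c\sum_j\lambda_j^2\le\Phi\big(m^T\Sigma_0^{-1}m,\ m^T\Sigma_1^{-1}m\big).$$

*Both bounds are equalities if $m$ is an eigenvector of $\Sigma_1\Sigma_0^{-1}$ and $v=\Sigma_0^{-1}m$.*

**Proof.** By (9), the middle term is $E(X)$. Completing the square in (10) writes the metric of $N_1$ as

$$ae^{-u}\dot\nu^2+c_1\dot u^2+\frac{c+(n-1)b}{n-1}\Big(\dot s-\frac{c\,\dot u}{c+(n-1)b}\Big)^2+c\dot y^2 .$$

The first two terms are $4c_1$ times the Poincaré metric in the coordinates $(\nu\sqrt{a/(4c_1)},\,e^{u/2})$. The last two form a Euclidean factor that does not involve the means.

Consider the $1$-block pair with mean difference $(1,0,\dots,0)^T$ and matrices $\operatorname{diag}(1/x_i,1,\dots,1)$. By Lemma 5(ii) its excess is $\Phi(x_0,x_1)$. Its profile is $((1-t)/x_0+t/x_1)^{-1}$.

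By the Cauchy–Schwarz inequality,

$$\frac1{K_X(t)}=\min_{v^Tm\ne0}\frac{v^T\bar\Sigma_tv}{(v^Tm)^2}.$$

So $1/K_X$ lies below each of these affine functions of $t$. It is concave, and therefore lies above its chord. Theorem 1(i) for constant triples gives both bounds. In the eigenvector case the three functions coincide. □

For normal densities the case of equality is known; see [15].

## 6. Addendum

When $\Sigma_0=\Sigma_1=\Sigma$ and the triple is constant, Corollary 1 gives

$$d(X)=2\sqrt{c_1}\,\operatorname{arcosh}\Big(1+\frac{a\,m^T\Sigma^{-1}m}{8c_1}\Big).$$

The Euclidean expression given for such pairs in [12, Section 2] should therefore be read as the distance within the submanifold where $\Sigma$ is fixed.

The hypothesis $s_0\ne s_1$ in Theorem 1(ii) cannot be omitted. If $s_0=s_1$, exchanging the two points preserves the type and the distance, but replaces $K_X(t)$ by $K_X(1-t)$.

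Two limitations should be noted. First, for $k\ge1$ we have not reduced distances in $N_k$ to univariate integrals in general; they are explicit when $k=1$ and the triple is constant. Second, Theorem 3 concerns reductions that are valid for all acceptable triples simultaneously. It does not determine the best rate for a single metric, and we do not know whether the order $1/k$ in Theorem 5 is optimal.
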